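\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}

\title{On the Approximate Purification of Mixed Strategies against Opponents Who Cannot Pool Their Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}
\begin{document}
\maketitle

\begin{abstract}
In an $n$-player game with standard Borel signals, compact metric action sets, and integrably bounded payoffs continuous in actions, a player's mixed strategies can be approximately purified if his signal is atomless given the pooled signals of his opponents. We ask what happens when it is only atomless given the signal of each single opponent. This weaker condition is necessary. We show that it is also sufficient if the opponents' signals have a joint law that is absolutely continuous with respect to the product of its marginals, even when they determine the player's signal. For a general prior satisfying the condition, $n-1$ independent draws of the signals suffice, and $n-2$ draws need not. Finally, for bounded payoffs and two or more opponents with independent signals and finitely many actions, the worst-case error of independent random rounding has order $\sqrt{\gamma\log(e/\gamma)}$. Here $\gamma$ is the probability with which a single opponent can guess the cell of the player's signal.

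\vspace{12pt}
\noindent
{\bf JEL codes}: C65, C72, D82.

\vspace{12pt}
\noindent
{\bf Keywords}: approximate purification, weakly conditionally atomless prior, dispersed information, secret sharing, random rounding.
\end{abstract}

\section{Introduction}
A player who observes a rich private signal may have no need to randomize, because he can let the fine details of the signal choose his action. Purification theorems say when this works. Exact purification rests on independence assumptions (Radner and Rosenthal (1982), Milgrom and Weber (1985)), and for uncountable action sets it also calls for very rich signal spaces (Khan and Zhang (2014)).

Approximate purification needs much less. Aumann et al. (1983) proved two theorems for finite action sets, and Hosoya and Yu (2021) extended both to compact metric action sets. First, every mixed strategy of a player can be approximately purified if the prior is {\bf conditionally atomless}, that is, if his signal is atomless given the signals of all his opponents. Second, every Nash equilibrium can be approximately purified if the prior is {\bf weakly conditionally atomless} for each player, that is, if each signal is atomless given any single other signal.

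Hosoya and Yu obtain the first theorem for $n$ players by merging the opponents into one player. This gives the opponents a power that they do not have in the game. Suppose that $x_2$ and $x_3$ are independent and uniform on the circle, and that player 1 observes $x_1=x_2+x_3$. The merged opponent knows $x_1$, while each actual opponent knows nothing about it. The actual opponents can agree on their strategies in advance, and the payoff function can combine their actions, but they cannot show each other their signals. Can they exploit information that they hold only jointly? In other words, when does the weak condition allow us to purify {\it every} mixed strategy?

We work with standard Borel signal spaces and give three answers.

First, the weak condition is always necessary, and it is sufficient if the joint law of the opponents' signals is absolutely continuous with respect to the product of its marginals. Nothing more is assumed about the player's own signal, which may be a function of the others. The condition is also sufficient if the signals are linear functions of a finite-dimensional state with a density, or if they come from an infinite i.i.d. sample (Theorem 2). These facts follow from one criterion (Theorem 1), which contains the conditionally atomless case.

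Second, the weak condition is not sufficient in general, and we measure by how much it falls short. If the signals are drawn $n-1$ times independently from a weakly conditionally atomless prior, then every mixed strategy can be approximately purified. This holds even if the opponents together know every draw of the player. With $n-2$ draws, it can happen that a fair coin guarantees the payoff $0$ while every pure strategy is held arbitrarily close to the minimum payoff $-1$. We find the exact number of draws for every family of coalitions given whose signals the player's signal is assumed to be atomless (Theorem 3).

Third, we estimate the error when atoms are allowed. The standard construction cuts the player's signal space into cells and resolves his randomization independently on each cell. Suppose that payoffs are bounded and that the opponents have independent signals and finitely many actions. Then the expected error is $O(\sqrt{\gamma\log(e/\gamma)})$, where $\gamma$ is the best probability with which a single opponent can guess the cell (Theorem 4). The constant depends on the number of opponents and of their actions, but not on the signal spaces. With at least two opponents, this order is attained, and in the worst case no pure strategy has an error of smaller order than $\sqrt{\gamma}$ (Theorem 5).

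Section 2 sets up the model and states two lemmas. Section 3 contains the results, and Section 4 compares them with earlier work. Section 5 concludes. All proofs are collected in Section 6.

\section{The Model}

\subsection{Basic Notation}
Let $N=\{1,...,n\}$ be the set of players, where $n\ge 2$. We purify the strategies of player 1. His opponents form the set $J=\{2,...,n\}$, and $q=n-1$ is their number. Player $i$ observes a signal $x_i$ in a standard Borel space $X_i$.\footnote{Hosoya and Yu (2021) also allow $\sigma$-algebras finer than the Borel one. We do not, but we allow finite and countable spaces. All random variables below take values in standard Borel spaces.} The profile $x=(x_1,...,x_n)$ is drawn from a {\bf common prior} $\mu$ on $\Omega=\prod_iX_i$. For $S\subset N$, we write $x_S=(x_i)_{i\in S}$, and $\mu_S$ is its law.

A {\bf game} with this prior consists of compact metric action sets $K_i$ and a payoff function $u:K\times\Omega\to\mathbb{R}^m$, where $K=\prod_iK_i$. The function $u$ is continuous in $k$ and measurable in $x$, and $\max_k|u(k,x)|$ is $\mu$-integrable. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.

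A {\bf pure strategy} of player $i$ is a measurable map from $X_i$ to $K_i$, and a {\bf mixed strategy} is a transition probability from $X_i$ to $K_i$. If player 1 uses $f$ and his opponents use $g=(g_j)_{j\in J}$, the expected payoff is
\[U(f,g)=\int_\Omega\int_Ku(k,x)\,d(f_{x_1}\otimes g_{2,x_2}\otimes\cdots\otimes g_{n,x_n})\,d\mu.\]
For two strategies of player 1, put
\[d(f,f')=\sup_g\max_{1\le l\le m}|U_l(f,g)-U_l(f',g)|.\]
We call $\mu$ {\bf purifying} if, for every game with prior $\mu$, every mixed strategy $f$ of player 1, and every $\ve>0$, there is a pure strategy $f'$ with finite range such that $d(f,f')<\ve$.

\subsection{Conditions on the Prior}
For random variables $z$ and $y$, define the {\bf guessing probability}
\[\gamma(z|y)=\E\Big[\max_t\Pb(z=t\,|\,y)\Big].\]
It vanishes if and only if the conditional law of $z$ given $y$ is almost surely atomless. For $S\subset J$, we call $\mu$ {\bf \boldmath$S$-atomless} if $\gamma(x_1|x_S)=0$. Thus $\mu$ is conditionally atomless for player 1 if it is $J$-atomless, and weakly conditionally atomless for player 1 if
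\[\gamma_*=\max_{j\in J}\gamma(x_1|x_j)\]
is zero. We omit the words ``for player 1'' from now on.

If $\Pi$ is a finite measurable partition of $X_1$, let $\Pi(x_1)$ be the cell containing $x_1$, and put
\[\gamma_\Pi=\max_{j\in J}\gamma(\Pi(x_1)|x_j).\]
Identify $X_1$ with a Borel subset of $[0,1)$, and let $\Pi_\nu$ be its partition by the dyadic intervals of length $2^{-\nu}$.

\head{Lemma 1} For every random variable $y$ defined jointly with $x_1$,
\[\lim_{\nu\to\infty}\gamma(\Pi_\nu(x_1)|y)=\gamma(x_1|y)=\max_\phi\Pb(x_1=\phi(y)),\]
where $\phi$ ranges over measurable maps into $X_1$.

\vspace{12pt}
A {\bf source representation} of $\mu$ consists of a profile $x$ with law $\mu$, a finite family $(\xi_s)_{s\in I}$ of independent random variables on the same probability space, and sets $I_j\subset I$ for $j\in J$, such that for each $j\in J$:
\begin{enumerate}[1)]
\item $x_j$ is almost surely a measurable function of $\xi_{I_j}=(\xi_s)_{s\in I_j}$;
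\item $\gamma(x_1|\xi_{I_j})=0$.
\end{enumerate}
The sets $I_j$ may overlap in any way. A conditionally atomless prior has such a representation with the single source $x_J$.

For $r\in\{1,2,...,\infty\}$, let $\mu^r$ be the {\bf prior of \boldmath$r$ draws}. Under it, profiles $x^1,x^2,...$ are drawn independently from $\mu$, $r$ in all, and player $i$ observes his own component of each.

\subsection{Independent Rounding}
Any transition probability $f$ into a standard Borel space can be represented by a measurable map $\kappa$ such that $\kappa(t,\vartheta)$ has law $f_t$ when $\vartheta$ is uniform on $[0,1]$.\footnote{See Lemma 3.22 of Kallenberg (2002).} Fix such a map for a mixed strategy $f$ of player 1. Given a finite partition $\Pi$, take independent uniform variables $\theta=(\theta_H)_{H\in\Pi}$ and set
\[f^\theta(x_1)=\kappa(x_1,\theta_{\Pi(x_1)}).\]
We call the random pure strategy $f^\theta$ the {\bf independent rounding} of $f$ on $\Pi$. In the error $d(f,f^\theta)$, the opponents choose their strategies knowing $\theta$.\footnote{The error is measurable in $\theta$. Indeed, it is a Lipschitz function of $x\mapsto u(f^\theta(x_1),\cdot,x)$, viewed as an element of the separable space $L^1(\mu;C(\prod_{j\in J}K_j)^m)$.}

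To estimate this error sharply, we need the following lemma. By {\bf random signs} we mean independent variables that are uniform on $\{-1,1\}$.

\head{Lemma 2} Let $V$ be a finite-dimensional Euclidean space, $G$ a standard Gaussian vector in $V$, and $B$ a convex subset of $\{v\in V:|v|\le R\}$. Let $\sigma,\ell>0$, and let $\Phi$ be a seminorm on $V$ with $\E\,\Phi(G)^2\le\ell^2$. Suppose that $A:B\to\mathbb{R}^M$, and that for every $c\in B$ there is a linear map $L_c:V\to\mathbb{R}^M$ such that $\E|L_cG|^2\le\sigma^2$ and
\begin{equation}\label{taylor}
|A(b)-A(c)-L_c(b-c)|\le\Phi(b-c)\,|b-c|\quad\mbox{for all }b\in B.
\end{equation}
Then, for random signs $\eta=(\eta_1,...,\eta_M)$ and every nonempty finite $T\subset B$,
\[\E\max_{b\in T}\langle\eta,A(b)\rangle\le C\big(R\sigma\sqrt{\log 2M}+R^2\ell\big),\]
where $C$ is an absolute constant.

\section{Results}

\subsection{First Result: When the Weak Condition Is Sufficient}
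Our basic criterion is the following.

\head{Theorem 1} Suppose that $\mu$ is absolutely continuous with respect to a prior that has a source representation. Then $\mu$ is purifying. Moreover, in every game with prior $\mu$ and for every mixed strategy $f$ of player 1, the independent rounding on $\Pi_\nu$ satisfies $\E\,d(f,f^\theta)\to 0$ as $\nu\to\infty$.

\vspace{12pt}
It leads to a necessary and sufficient condition in three classes of priors.

\head{Theorem 2} Every purifying prior is weakly conditionally atomless. Conversely, a weakly conditionally atomless prior $\mu$ is purifying in each of the following cases.
\begin{enumerate}[(a)]
\item $\mu_J$ is absolutely continuous with respect to $\mu_2\otimes\cdots\otimes\mu_n$.
\item $\mu$ is the law of $(L_1\zeta,...,L_n\zeta)$, where the $L_i$ are linear maps and $\zeta$ has a Lebesgue density on $\mathbb{R}^p$.
\item $\mu=\lambda^\infty$ for some prior $\lambda$.
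\end{enumerate}

In all three cases, $x_1$ may be a function of $x_J$. In cases (b) and (c), $\mu_J$ may also be singular with respect to the product of its marginals.

\subsection{Second Result: the Exact Number of Draws}
We now allow any family of coalitions in the atomlessness assumption, and place no other restriction on the prior.

\head{Theorem 3} Let $\mathscr{A}$ be a nonempty family of subsets of $J$, and let $r$ be a positive integer.
\begin{enumerate}[1)]
\item If $J$ is the union of at most $r$ members of $\mathscr{A}$, then $\mu^r$ is purifying whenever $\mu$ is $S$-atomless for all $S\in\mathscr{A}$.
\item Otherwise, there is a prior $\mu$ under which $x_1$ is uniform on $[0,1)$ and independent of $x_S$ for each $S\in\mathscr{A}$, but $\mu^r$ is not purifying. In fact, in the game with prior $\mu^r$, action sets $K_i=\{-1,1\}$, and payoff $u=k_1\cdots k_n$, the uniform mixed strategy $f$ gives $U(f,g)=0$ for every $g$, whereas
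\[\inf_gU(f',g)=-1\quad\mbox{for every pure strategy }f'.\]
\end{enumerate}

Taking $\mathscr{A}$ to be the family of singletons, we obtain the following.

\head{Corollary 1} If $\mu$ is weakly conditionally atomless, then $\mu^{n-1}$ is purifying. For $n\ge 3$, the number $n-1$ cannot be replaced by any smaller positive integer.

\vspace{12pt}
The case $r=1$ shows that conditional atomlessness cannot be replaced by atomlessness given every proper coalition of opponents. For $n\ge 3$ and $\mathscr{A}=\{J\setminus\{j\}:j\in J\}$, our example has a further property: any $n-1$ signals that include $x_1$ are mutually independent. Hence it is not enough to impose the hypothesis of Theorem 2(a) on every proper subset of $J$.

\subsection{Third Result: the Size of the Error}
The next theorem makes no atomlessness assumption, so it also applies to finite signal spaces. Opponents with independent signals correspond to $\Lambda=1$.

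\head{Theorem 4} Suppose that $u$ takes values in $[-1,1]$, that $K_2,...,K_n$ are finite, and that $\mu_J\le\Lambda\,\mu_2\otimes\cdots\otimes\mu_n$ for a constant $\Lambda$. Then, for every mixed strategy $f$ of player 1 and every finite measurable partition $\Pi$ of $X_1$, the independent rounding satisfies
\[\E\,d(f,f^\theta)\le C_n\,|K_2|\cdots|K_n|\sqrt{\Lambda\,\gamma_\Pi\log(e/\gamma_\Pi)},\]
where $C_n$ depends only on $n$. The infimum of $d(f,f')$ over pure strategies $f'$ with finite range obeys the same bound with $\gamma_*$ in place of $\gamma_\Pi$, the bound being read as $0$ if $\gamma_*=0$.

\head{Theorem 5} There is an absolute constant $c>0$ with the following property. For every $n\ge 3$ and every positive integer $p$, there is a game with finite signal spaces, independent signals of the opponents, two actions for each player, payoffs in $[-1,1]$, and $\gamma_*=2^{-p}$, in which the uniform mixed strategy $f$ satisfies:
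\begin{enumerate}[1)]
\item $\E\,d(f,f^\theta)\ge c\sqrt{\gamma_*\log(e/\gamma_*)}$ for the independent rounding on the partition into singletons;
\item $d(f,f')\ge\sqrt{\gamma_*}$ for every pure strategy $f'$.
\end{enumerate}

\section{Discussion}
The closest results are those of Aumann et al. (1983) and Hosoya and Yu (2021), from which we take the two atomlessness conditions and the idea of rounding independently on small cells. For standard Borel signals, our Theorem 1 contains Theorems 1 and 2 of Hosoya and Yu. Their Theorem 3 uses only the weak condition, because a Nash equilibrium is tested against one deviating player at a time. Our distance $d$ lets all opponents change their strategies together. This is what matters for security levels: under a purifying prior, $\sup_f\inf_gU_l(f,g)$ is the same over pure and over mixed strategies, whereas in part 2) of our Theorem 3 the two values are $-1$ and $0$.

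Theorem 2(a) should be compared with the assumption of Milgrom and Weber (1985) that the whole prior is absolutely continuous with respect to $\mu_1\otimes\cdots\otimes\mu_n$. Under that assumption, both atomlessness conditions reduce to the atomlessness of $\mu_1$, and our question does not arise. We impose absolute continuity only on the opponents.

The covering condition in Theorem 3 is known in cryptography. Barkol et al. (2010) showed that shares of $r$ secrets can be converted locally into additive shares of their product, for a suitable sharing scheme, if and only if no $r$ uninformed coalitions cover all parties. Yoshida and Fujiwara (2015) extended the impossibility for $r$ parties to schemes that leak partial information. Our example applies the constructive half of this theory, based on the scheme of Ito et al. (1989), to an infinite sequence of bits. For $n=3$ and $r=1$, it is an infinite version of the basic two-server retrieval scheme of Chor et al. (1998), with the pure strategy as the database, and we claim no novelty for that case. Part 1) of Theorem 3 requires more than the impossibility of exact multiplication. The opponents' advantage must tend to zero uniformly over their strategies, in every game, and atomlessness is the only secrecy assumption.

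The proof of Theorem 1 obtains this uniformity by repeated use of the Cauchy--Schwarz inequality. The device is familiar from multiparty communication (Babai et al. (1992)), and its form for general set systems appears in the theory of quasirandom hypergraphs (Towsner (2017)).

With one opponent, the variance calculation in Step 5 of the proof of Theorem 1 of Hosoya and Yu gives an error of order $\sqrt{\gamma_\Pi}$. Theorems 4 and 5 show that a second independent opponent costs a logarithmic factor, and that further ones change only the constant. With two opponents, the error is controlled by a random matrix, to which matrix concentration applies directly. With more, it is controlled by a random tensor. General sums of random tensors are studied by Bandeira et al. (2024), and tensors with independent entries by Boedihardjo (2024). Here the entries are dependent, and the bound must involve neither the dimensions nor what a group of opponents can guess. Lemma 2 provides such a bound. Its proof adapts the convexity argument of Rudelson (1999) and Talagrand, in the spirit of Lemma 2.12 of Lee (2022), which treats sums of squared norms.

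\section{Conclusion}
Opponents who know a player's signal jointly need not be able to exploit his pure strategies. If their signals are absolutely continuous with respect to independent ones, weak conditional atomlessness is exactly the condition for approximate purification in all games. For arbitrary weakly conditionally atomless priors, $n-1$ independent draws restore purification, and this number is optimal.

Two questions remain. We have not characterized the purifying priors outside the classes of Theorem 2. Also, Theorems 4 and 5 give the exact worst-case order for independent rounding, but they determine the order for the best pure strategy only up to the factor $\sqrt{\log(e/\gamma_*)}$. With two opponents, removing this factor is a matrix discrepancy problem of the kind treated by Akbas and Sra (2026). With more opponents, it leads to a tensor analogue that we do not resolve.

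\section{Proofs}
For a bounded measurable function $w$ on $\Omega$, define
\[\|w\|_\square=\sup_b\Big|\E\Big[w(x)\prod_{j\in J}b_j(x_j)\Big]\Big|,\]
where the supremum is over measurable functions $b_j:X_j\to[-1,1]$. Since $L^1(\mu_j)$ is separable, it can be restricted to a fixed countable family of tuples of simple functions. A function on $X_1$ is regarded as a function on $\Omega$. The letters $C$ and $C_n$ denote constants that are absolute or depend only on $n$, and may change from line to line.

\subsection{Proof of Lemma 1}
Let $P$ be a probability on $X_1$, and let $a(P)=\max_tP(\{t\})$. The numbers $\max_{H\in\Pi_\nu}P(H)$ decrease to a limit $a'\ge a(P)$. If $a'>0$, the cells of mass at least $a'$ form an infinite, finitely branching tree. The intersection along an infinite branch has mass at least $a'$ and contains at most one point. Hence $a'=a(P)$.

Apply this to the conditional law $P_y$ of $x_1$ given $y$. It follows that $a(P_y)$ is measurable, and dominated convergence gives the first equality.

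Clearly, $\Pb(x_1=\phi(y))\le\gamma(x_1|y)$ for every $\phi$. The set of pairs $(y,t)$ with $P_y(\{t\})=a(P_y)>0$ is Borel and has finite sections. By the Lusin--Novikov theorem,\footnote{A Borel set with countable sections has a Borel selector on its projection. See Theorem 18.10 of Kechris (1995).} it has a Borel selector. Extending the selector by a constant gives a map $\phi$ that attains equality. $\blacksquare$

\subsection{Proof of Lemma 2}
Replacing $A(b)$, $L_c$ and $\Phi$ by $A(Rb)$, $RL_{Rc}$ and $R^2\Phi$, we may assume that $R=1$. For $c\in B$, put
\[\|v\|_c=\max\{|L_cv|/\sigma,\ \Phi(v)/\ell\}.\]
Then $\E\|G\|_c^2\le 2$. Any seminorm $\Psi$ satisfies $\Psi(v)^2\le|v|^2\,\E\Psi(G)^2$, by Jensen's inequality conditional on $\langle G,v\rangle$. Hence $\|v\|_c\le|v|$.

We build a tree of subsets of $T$, called nodes, with root $T$ at level $0$. The children of each node will partition it. Put $\rho_k=16^{-k}$. For a node $D$ at level $k$, let $c(D)$ be the point of $\conv D$ of least Euclidean norm. With $D^-$ denoting the parent of $D$, define
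\[\|v\|_D=\max\big\{\|v\|_{c(D)},\ \tfrac12\|v\|_{D^-}\big\},\]
where the second term is absent at the root. By induction, $\E\|G\|_D^2\le 3$. For $b\in D$, put
\[\varphi_D(b)=\min\{|v|^2:v\in\conv D,\ \|v-b\|_D\le\rho_k\}.\]
The children of $D$ are chosen one at a time. At stage $i=1,2,...$, let $z_i$ minimize $\varphi_D$ among the points of $D$ not yet assigned to a child. The $i$-th child consists of all unassigned $b\in D$ with $\|b-z_i\|_D\le 4\rho_k$.

Fix $b\in T$. Let $D_k$ be the node at level $k$ that contains $b$, let $c_k=c(D_k)$, and let $D_{k+1}$ be the $i_k$-th child of $D_k$. By the construction and the minimality of $c_k$,
\begin{align}
\|v-v'\|_{D_k}&\le 8\rho_k&&\mbox{for }v,v'\in\conv D_{k+1},\label{diam}\\
|v-c_k|^2&\le|v|^2-|c_k|^2&&\mbox{for }v\in\conv D_k.\label{pyth}
\end{align}
The sequence $|c_k|$ is nondecreasing and bounded by $1$. Put $e_k=(|c_{k+2}|^2-|c_k|^2)^{1/2}$ for $k\ge 0$, and $e_{-1}=1$. Then $\sum_{k\ge-1}e_k^2\le 3$.

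\head{Step 1} For $k\ge 0$, we have $\sqrt{\log(4i_k^2)}\le 2+3e_k/\rho_k$.

\head{Proof of Step 1} Write $D=D_k$ and $i=i_k$. By (\ref{diam}),
\[\|c_{k+2}-b\|_D\le 2\|c_{k+2}-b\|_{D_{k+1}}\le 16\rho_{k+1}=\rho_k,\]
so $\varphi_D(b)\le|c_{k+2}|^2$. For $a\le i$, let $v_a$ attain the minimum that defines $\varphi_D(z_a)$. The point $b$ was unassigned when $z_a$ was chosen. Hence $|v_a|^2\le\varphi_D(b)$, and (\ref{pyth}) gives $|v_a-c_k|\le e_k$.

In the seminorm $\|\cdot\|_D$, the points $z_a$ are more than $4\rho_k$ apart, so the points $v_a$ are more than $2\rho_k$ apart. Let $W=\{v:\|v\|_D\le 3\}$. The $i$ sets $W+3(v_a-c_k)/\rho_k$ are therefore disjoint. Markov's inequality gives $\Pb(G\in W)\ge 1/2$, and the symmetry of $W$ gives
\[\Pb(G\in W+v)=e^{-|v|^2/2}\,\E[1_W(G)\cosh\langle G,v\rangle]\ge\tfrac12e^{-|v|^2/2}.\]
Thus $i\le 2\exp(9e_k^2/(2\rho_k^2))$, which implies the claim. $\blacksquare$

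\head{Step 2} For $k\ge 0$,
\[|A(c_{k+1})-A(c_k)|\le C\rho_k(\sigma+\ell e_{k-1}),\qquad|A(b)-A(c_k)|\le C\rho_k(\sigma+\ell).\]

\head{Proof of Step 2} For $k=0$, both left-hand sides are at most $2\sigma+4\ell$ by (\ref{taylor}). Let $k\ge 1$ and $v\in\conv D_k$. By (\ref{diam}), $|L_{c_{k-1}}(v-c_k)|\le 8\sigma\rho_{k-1}$. The $\Phi$-diameter of $\conv D_{k-1}$ is at most $8\ell\rho_{k-2}$. This follows from (\ref{diam}) if $k\ge 2$, and from $\Phi\le\ell|\cdot|$ if $k=1$. Expanding both $A(v)$ and $A(c_k)$ at $c_{k-1}$ by (\ref{taylor}), we get
\[|A(v)-A(c_k)|\le 8\sigma\rho_{k-1}+8\ell\rho_{k-2}\big(|v-c_{k-1}|+|c_k-c_{k-1}|\big).\]
For $v=c_{k+1}$, each of the last two distances is at most $e_{k-1}$ by (\ref{pyth}). For $v=b$, each is at most $2$. $\blacksquare$

\head{Step 3} The bound of the lemma holds.

\head{Proof of Step 3} Let $k_*$ be the least positive integer with $16^{k_*}\ge\sqrt{M}$, so that $k_*\le C\log 2M$. For a node $D$ reached from the root through the indices $i_0,...,i_k$, put
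\[\tau(D)=\sum_{a=0}^k\log(4i_a^2),\qquad\Delta_D=A(c(D))-A(c(D^-)).\]
Then $\tau(D)\ge 1$ and $\sum_De^{-\tau(D)}\le\sum_{k\ge 1}(\pi^2/24)^k<1$. Let $Z$ be the least nonnegative number such that
\[\langle\eta,\Delta_D\rangle\le Z\,|\Delta_D|\sqrt{\tau(D)}\]
for all nodes at levels $1,...,k_*$. By Hoeffding's inequality, for $s\ge 0$,
\[\Pb\big(Z>\sqrt{2(1+s)}\big)\le\sum_De^{-(1+s)\tau(D)}\le e^{-s}.\]
Hence $\E Z\le C$.

Along the branch of $b$, Step 1 gives
\[\rho_k\sqrt{\tau(D_{k+1})}\le\beta_k:=2(k+1)\rho_k+3\sum_{a=0}^k16^{a-k}e_a.\]
Young's convolution inequality yields $\sum_k\beta_k^2\le C$. By Step 2 and the Cauchy--Schwarz inequality,
\begin{align*}
\langle\eta,A(b)-A(c_0)\rangle&\le CZ\sum_{k<k_*}\beta_k(\sigma+\ell e_{k-1})+C\sqrt{M}\rho_{k_*}(\sigma+\ell)\\
&\le CZ(\sigma\sqrt{k_*}+\ell)+C(\sigma+\ell).
\end{align*}
Neither the last expression nor $c_0$ depends on $b$, and $\E\langle\eta,A(c_0)\rangle=0$. Taking the maximum over $b$ and then the expectation proves the lemma. $\blacksquare$

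\subsection{Proof of Theorem 1}
Let $\mu\ll\mu'$, where $\mu'$ has a source representation. Replacing $\mu$ by $\mu'$ and $u$ by $u\cdot d\mu/d\mu'$ gives a game with the same $U$. We may therefore assume that $\mu$ itself has a source representation.

For $S\subset J$, we form an array of copies of $\xi=(\xi_s)_{s\in I}$ as follows. For each $s\in I$, let $S(s)=\{j\in S:s\notin I_j\}$. Take a copy $\xi_{s,\alpha}$ of $\xi_s$ for each $\alpha\in\{0,1\}^{S(s)}$, all copies being independent. For $\omega\in\{0,1\}^S$, put
\[\xi^\omega=(\xi_{s,\omega|_{S(s)}})_{s\in I}.\]
Each $\xi^\omega$ has the law of $\xi$. When $S=J$, we also draw $x_1^\omega$ from the conditional law of $x_1$ given $\xi=\xi^\omega$. Given the array, these draws are independent.

\head{Step 1} For every bounded measurable $h:X_1\to\mathbb{R}$,
\[\|h\|_\square^{2^q}\le\E\prod_{\omega\in\{0,1\}^J}h(x_1^\omega).\]

\head{Proof of Step 1} Fix functions $b_j$ with $|b_j|\le 1$. We regard $b_j(x_j)$ as a function $b_j(\xi)$ that depends only on $\xi_{I_j}$. Put $\bar h(\xi)=\E[h(x_1)|\xi]$ and
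\[T_S=\E\prod_{\omega\in\{0,1\}^S}\Big(\bar h(\xi^\omega)\prod_{j\in J\setminus S}b_j(\xi^\omega)\Big).\]
Then $T_\emptyset=\E[h(x_1)\prod_jb_j(x_j)]$, and $T_J$ is the right-hand side of the claim.

Let $j\notin S$, and let $\mathscr{G}$ be generated by all copies of the sources in $I_j$. The product $\prod_\omega b_j(\xi^\omega)$ is $\mathscr{G}$-measurable and bounded by $1$ in absolute value. If $F$ is the product of the remaining factors in $T_S$, then
\[T_S^2\le\E\big[\E[F|\mathscr{G}]^2\big].\]
The right-hand side equals $\E[FF']$, where $F'$ is obtained from $F$ by independently redrawing every copy of every source outside $I_j$. The old and new copies together form the array for $S\cup\{j\}$, so $\E[FF']=T_{S\cup\{j\}}$. Applying this inequality $q$ times proves the claim. $\blacksquare$

\head{Step 2} Let $v:K_1\times X_1\to[-1,1]$ be measurable, let $f^\theta$ be the independent rounding of $f$ on $\Pi_\nu$, and put
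\[h_\theta(t)=v(f^\theta(t),t)-\int v(k,t)\,df_t(k).\]
Then $\E\|h_\theta\|_\square\to 0$ as $\nu\to\infty$.

\head{Proof of Step 2} Let $\omega\in\{0,1\}^J$ be nonzero, and choose $j$ with $\omega_j=1$. For every $s\notin I_j$, the profiles $\xi^0$ and $\xi^\omega$ use different copies of $\xi_s$. Hence the conditional law of $x_1^0$ given $(\xi^0_{I_j},x_1^\omega)$ is its conditional law given $\xi^0_{I_j}$ alone. It follows that
\[\Pb\big(\Pi_\nu(x_1^0)=\Pi_\nu(x_1^\omega)\big)\le\gamma(\Pi_\nu(x_1)|\xi_{I_j}).\]

For fixed $t$, the variable $h_\theta(t)$ has mean zero, is bounded by $2$ in absolute value, and depends only on $\theta_{\Pi_\nu(t)}$. Thus the expectation over $\theta$ of $\prod_\omega h_\theta(x_1^\omega)$ vanishes unless $x_1^0$ shares its cell with some other $x_1^\omega$. By Step 1 and Fubini's theorem,
\[\E\|h_\theta\|_\square^{2^q}\le 2^{2^q+q}\max_{j\in J}\gamma(\Pi_\nu(x_1)|\xi_{I_j}).\]
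This tends to zero by Lemma 1. $\blacksquare$

\head{Step 3} $\E\,d(f,f^\theta)\to 0$ as $\nu\to\infty$.

\head{Proof of Step 3} Treating the coordinates of $u$ separately, we may assume that $m=1$. The map $x\mapsto u(\cdot,x)$ belongs to $L^1(\mu;C(K))$, since $C(K)$ is separable. Simple functions built on measurable rectangles are dense in this space. By the Stone--Weierstrass theorem, products of continuous functions on the $K_i$ span a dense subspace of $C(K)$. Hence, for $\delta>0$, there are finitely many numbers $c_a$ and measurable functions $v_{a,i}:K_i\times X_i\to[-1,1]$, continuous in $k_i$, such that
\[\int_\Omega\max_{k\in K}\Big|u(k,x)-\sum_ac_a\prod_{i\in N}v_{a,i}(k_i,x_i)\Big|\,d\mu<\delta.\]
Integrating $v_{a,j}$ against a strategy of opponent $j$ produces a function of $x_j$ with values in $[-1,1]$. Therefore
\[d(f,f^\theta)\le 2\delta+\sum_a|c_a|\,\|h_{a,\theta}\|_\square,\]
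where $h_{a,\theta}$ is formed from $v_{a,1}$ as in Step 2. Let $\nu\to\infty$ and then $\delta\to 0$. $\blacksquare$

\head{Step 4} Under any prior, every pure strategy $f'$ is a $d$-limit of pure strategies with finite range.

\head{Proof of Step 4} Let $\pi_a:K_1\to K_1$ be a Borel map with finite range that moves each point by at most $1/a$. Then
\[d(f',\pi_a\circ f')\le\int_\Omega\sup_k|u(\pi_a(k_1),k_2,...,k_n,x)-u(k,x)|\,d\mu.\]
This tends to zero as $a\to\infty$, by uniform continuity in $k$ and dominated convergence. Together with Step 3, this proves the theorem. $\blacksquare$

\subsection{Proof of Theorem 2}
Suppose that $\gamma(x_1|x_j)>0$ for some $j\in J$, and let $\phi$ attain the maximum in Lemma 1. Consider the game with $K_i=\{-1,1\}$ and
\[u(k,x)=k_1k_j1_{\{x_1=\phi(x_j)\}}.\]
The uniform mixed strategy $f$ always yields $0$. Against a pure strategy $f'$, the strategy $f'\circ\phi$ of player $j$ yields $\gamma(x_1|x_j)$. Hence $\mu$ is not purifying.

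For the converse, let $\mu$ be weakly conditionally atomless.

(a) Let $\rho$ be the density of $\mu_J$ with respect to $\mu_2\otimes\cdots\otimes\mu_n$. Define a prior $\mu'$ as follows. Draw $x_J$ from this product measure. Then draw $x_1$ from $\mu(\cdot|x_J)$ if $\rho(x_J)>0$, and from $\mu_1$ otherwise. We have $d\mu=\rho(x_J)\,d\mu'$.

For any $j$ and any measurable $\phi$, the set $\{x_1=\phi(x_j)\}$ is $\mu$-null by Lemma 1. Its intersection with $\{\rho>0\}$ is therefore $\mu'$-null. Taking $\phi$ constant shows that $\mu_1$ is atomless, so the intersection with $\{\rho=0\}$ is also $\mu'$-null. By Lemma 1, $\mu'$ is weakly conditionally atomless. It thus has a source representation with $\xi_j=x_j$ and $I_j=\{j\}$, and Theorem 1 applies.

(b) If $\ker L_j\subset\ker L_1$, then $x_1$ is a linear function of $x_j$, which is excluded. For each $j\in J$, choose $v_j$ with $L_jv_j=0$ and $L_1v_j\ne 0$. Take independent standard Gaussians $\xi_1\in\mathbb{R}^p$ and $\xi_2,...,\xi_n\in\mathbb{R}$, and put
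\[\zeta'=\xi_1+\sum_{j\in J}\xi_jv_j.\]
Let $\mu'$ be the law of $(L_1\zeta',...,L_n\zeta')$. Since $\zeta'$ has a positive density, $\mu\ll\mu'$. The signal $L_j\zeta'$ does not depend on $\xi_j$. Given all sources except $\xi_j$, the signal $L_1\zeta'$ has an atomless law. Hence $I_j=N\setminus\{j\}$ defines a source representation of $\mu'$, and Theorem 1 applies.

(c) Split the sequence of draws into $q$ infinite subsequences. This identifies $\mu$ with $\mu^q$, player by player. The claim follows from part 1) of Theorem 3, whose proof below uses only Theorem 1. $\blacksquare$

\subsection{Proof of Theorem 3}
1) Write $J=S_1\cup\cdots\cup S_r$ with $S_t\in\mathscr{A}$, allowing repetitions. Take independent sources $\alpha_1,\beta_1,...,\alpha_r,\beta_r$, where $\alpha_t$ has law $\mu_{S_t}$ and $\beta_t$ is uniform on $[0,1]$. Let $\kappa_t$ represent the conditional law of $x$ given $x_{S_t}$, as in subsection 2.3, and put $x^t=\kappa_t(\alpha_t,\beta_t)$. The profiles $x^t$ are independent with law $\mu$, and $x^t_{S_t}=\alpha_t$ almost surely.

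For $j\in J$, choose $t$ with $j\in S_t$, and let $I_j$ index all sources except $\beta_t$. These sources determine $(x_j^1,...,x_j^r)$. Given them, $x_1^t$ has the law of $x_1$ conditional on $x_{S_t}=\alpha_t$, which is almost surely atomless. The conditional law of $(x_1^1,...,x_1^r)$ is then atomless as well. Thus $\mu^r$ has a source representation, and Theorem 1 applies.

2) Let $x_1$ be uniform on $[0,1)$, and let $\mathscr{D}$ be the countable family of dyadic subintervals of $[0,1)$. Given $x_1$, and independently for each $D\in\mathscr{D}$, draw bits $(z_{S,D})_{S\in\mathscr{A}}$ uniformly subject to
\[\sum_{S\in\mathscr{A}}z_{S,D}=1_D(x_1)\pmod 2.\]
Opponent $j$ observes
\[x_j=(z_{S,D}:D\in\mathscr{D},\ S\in\mathscr{A},\ j\notin S).\]
This defines $\mu$. Fix $S\in\mathscr{A}$. The bits $z_{S',D}$ with $S'\ne S$ are independent and uniform, and they are jointly independent of $x_1$. Members of $S$ observe only such bits, so $x_S$ is independent of $x_1$. If $\mathscr{A}=\{J\setminus\{j\}:j\in J\}$, different opponents observe disjoint sets of bits. This gives the further independence property mentioned after Corollary 1.

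Now take $r$ draws. For $D_1,...,D_r\in\mathscr{D}$,
\[1_{D_1\times\cdots\times D_r}(x_1^1,...,x_1^r)=\sum_{S_1,...,S_r\in\mathscr{A}}\ \prod_{t=1}^rz^t_{S_t,D_t}\pmod 2.\]
For each term, there is by hypothesis an opponent $j\notin S_1\cup\cdots\cup S_r$. He observes every factor of that term, and we assign the term to him. Consequently, for every finite disjoint union $F$ of dyadic boxes, there are measurable $\{0,1\}$-valued functions $c_j$ such that
\[1_F(x_1^1,...,x_1^r)=\sum_{j\in J}c_j(x_j^1,...,x_j^r)\pmod 2.\]

Let $f'$ be a pure strategy, and let $\delta>0$. Choose $F$ such that $f'=(-1)^{1_F}$ outside a set of Lebesgue measure less than $\delta$. Let player 2 play $-(-1)^{c_2}$, and let each player $j>2$ play $(-1)^{c_j}$. The expected payoff is at most $-1+2\delta$. Hence $\inf_gU(f',g)=-1$. The uniform mixed strategy yields $0$ against every $g$, since its action is a fair sign independent of the other actions. $\blacksquare$

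\subsection{Proof of Theorem 4}
We use one matrix inequality. For $p\ge 2$, the Schatten $p$-norm satisfies
\[\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\le\|X\|_p^2+(p-1)\|Y\|_p^2\]
(Ball et al. (1994)). Let $B_y$ be finitely many matrices of the same size with $M$ rows, and let $g_y$ be independent standard Gaussians. By symmetry and induction, $\E\|\sum_yg_yB_y\|_p^2\le(p-1)\sum_y\|B_y\|_p^2$. Take $p=2+2\log M$, and use $\|X\|_{\rm op}\le\|X\|_p\le M^{1/p}\|X\|_{\rm op}$. This gives
\begin{equation}\label{type2}
\E\Big\|\sum_yg_yB_y\Big\|_{\rm op}^2\le e(1+2\log M)\sum_y\|B_y\|_{\rm op}^2.
\end{equation}

\head{Step 1} Let $t=t(x_1)$ take values in $\{1,...,M\}$, and put $\Gamma=\sum_{j\in J}\gamma(t|x_j)$. For every measurable $w:\Omega\to[-1,1]$ and random signs $\eta_1,...,\eta_M$,
\[\E\|\eta_tw\|_\square\le C_n\sqrt{\Lambda\Gamma\log 2M}.\]

\head{Proof of Step 1} By monotone convergence, it suffices to bound the expected maximum over a finite set $T$ of tuples $(b_j)_{j\in J}$ of simple functions with $|b_j|\le 1$. We may assume that $T$ is closed under changing the sign of $b_2$, which removes the absolute value.

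Choose a finite-valued function $y_j$ of $x_j$ that determines every $b_j$ occurring in $T$, and discard its values of probability zero. Put
\[\pi_{j,y}=\Pb(y_j=y),\qquad a_{j,y}=\max_s\Pb(t=s\,|\,y_j=y).\]
By Jensen's inequality,
\begin{equation}\label{guess}
\sum_{j\in J}\sum_y\pi_{j,y}a_{j,y}\le\Gamma.
\end{equation}
Let $V_j$ be the $L^2$ space of the law of $y_j$, and let $V=\bigoplus_{j\in J}V_j$. Let $B$ be the product of the unit balls of the $V_j$. It contains $T$ and lies in the ball of radius $\sqrt q$. Define $A:B\to\mathbb{R}^M$ by
\[A(b)_s=\E\Big[1_{\{t=s\}}\,w\prod_{j\in J}b_j(y_j)\Big].\]
We must bound $\E\max_{b\in T}\langle\eta,A(b)\rangle$, and we do so by Lemma 2.

Let $W_j=\bigotimes_{i\in J\setminus\{j\}}V_i$ be the $L^2$ space of the product of the laws of the other $y_i$. Define $A_{j,y}:W_j\to\mathbb{R}^M$ by
\[(A_{j,y}\psi)_s=\E[1_{\{t=s\}}\,w\,\psi\,|\,y_j=y].\]
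The hypothesis on $\mu_J$ gives $\E[\psi^2|y_j=y]\le\Lambda|\psi|^2$, where $|\psi|$ is the norm in $W_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{slice}
|A_{j,y}\psi|^2\le\sum_s\Pb(t=s|y_j=y)\,\E[1_{\{t=s\}}\psi^2|y_j=y]\le\Lambda a_{j,y}|\psi|^2.
\end{equation}

For $v_j\in V_j$, put $Q_j(v_j)=\sum_y\pi_{j,y}v_j(y)A_{j,y}$. For every $j$, we then have $A(b)=Q_j(b_j)\bigotimes_{i\ne j}b_i$. Define
\[L_cv=\sum_{j\in J}Q_j(v_j)\bigotimes_{i\ne j}c_i,\qquad\Phi(v)=\sqrt q\sum_{j\in J}\|Q_j(v_j)\|_{\rm op}.\]
Let $b,c\in B$ and $v=b-c$. Changing $c$ into $b$ one component at a time gives
\[A(b)-A(c)-L_cv=\sum_{j\in J}Q_j(v_j)\Big(\bigotimes_{i<j}b_i\otimes\bigotimes_{i>j}c_i-\bigotimes_{i\ne j}c_i\Big).\]
Each vector in parentheses has norm at most $\sum_i|v_i|\le\sqrt q\,|v|$. Hence (\ref{taylor}) holds.

If $G=(G_j)_{j\in J}$ is a standard Gaussian vector in $V$, then
\[Q_j(G_j)=\sum_yg_{j,y}\sqrt{\pi_{j,y}}\,A_{j,y}\]
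with independent standard Gaussians $g_{j,y}$. By (\ref{guess}) and (\ref{slice}), $\E|L_cG|^2\le\Lambda\Gamma$. Using also (\ref{type2}),
\[\E\,\Phi(G)^2\le q^2e(1+2\log M)\Lambda\Gamma.\]
Lemma 2 with $R=\sqrt q$ now gives the claim. $\blacksquare$

\head{Step 2} For every measurable $w:\Omega\to[-1,1]$ and random signs $(\epsilon_H)_{H\in\Pi}$,
\[\E\|\epsilon_{\Pi(x_1)}w\|_\square\le C_n\sqrt{\Lambda\gamma_\Pi\log(e/\gamma_\Pi)}.\]

\head{Proof of Step 2} We merge the cells into $M=\lceil\gamma_\Pi^{-2}\rceil$ groups. Let $\chi:\Pi\to\{1,...,M\}$ be a uniformly random map. For a probability vector $(p_H)_{H\in\Pi}$,
\[\max_s\sum_{\chi(H)=s}p_H\le\max_Hp_H+\Big(\sum_{H\ne H'}p_Hp_{H'}1_{\{\chi(H)=\chi(H')\}}\Big)^{1/2}.\]
Indeed, a group with total mass $a$ and largest mass $a'$ contributes at least $a^2-aa'\ge(a-a')^2$ to the sum over ordered pairs. The last term has expectation at most $M^{-1/2}\le\gamma_\Pi$. Apply this with $p_H=\Pb(x_1\in H|x_j)$, integrate, and sum over $j$. We find a map $\chi$ such that $t=\chi(\Pi(x_1))$ satisfies
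\[\sum_{j\in J}\gamma(t|x_j)\le 2q\gamma_\Pi.\]

Fix this $\chi$, and take random signs $\eta_1,...,\eta_M$ independent of $\epsilon$. The family $(\epsilon_H\eta_{\chi(H)})_H$ has the same law as $(\epsilon_H)_H$. Condition on $\epsilon$, and apply Step 1 to the function $\epsilon_{\Pi(x_1)}w$. The claim follows, since $\log 2M\le 2\log(e/\gamma_\Pi)$. $\blacksquare$

\head{Step 3} The bounds of the theorem hold.

\head{Proof of Step 3} Let $\theta'$ be an independent copy of $\theta$. For each $g$, $U(f,g)$ is the expectation of $U(f^{\theta'},g)$. Hence $\E\,d(f,f^\theta)\le\E\,d(f^{\theta'},f^\theta)$. For $a\in\prod_{j\in J}K_j$, put
\[w_a(x)=\tfrac12\big(u(f^\theta(x_1),a,x)-u(f^{\theta'}(x_1),a,x)\big).\]
Taking $b_j(x_j)=g_{j,x_j}(\{a_j\})$ shows that
\[d(f^{\theta'},f^\theta)\le 2\sum_a\|w_a\|_\square.\]
Exchanging $\theta_H$ and $\theta'_H$ reverses the sign of $w_a$ on $\{x_1\in H\}$ and preserves the law of $(\theta,\theta')$. Thus $\E\|w_a\|_\square=\E\|\epsilon_{\Pi(x_1)}w_a\|_\square$ for random signs $\epsilon$ independent of $(\theta,\theta')$. Step 2, applied conditionally on $(\theta,\theta')$, proves the first bound.

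For the second, take $\Pi=\Pi_\nu$. By Lemma 1, $\gamma_{\Pi_\nu}\to\gamma_*$. Step 4 of the proof of Theorem 1 makes the range finite at an arbitrarily small cost. $\blacksquare$

\subsection{Proof of Theorem 5}
Put $M=2^p$. Let $x_2$ and $x_3$ be independent and uniform on the group $(\mathbb{Z}/2\mathbb{Z})^p$, and let $x_1=x_2+x_3$. Any other players have constant signals. Then $x_1$ is uniform and independent of each $x_j$, so $\gamma_*=1/M$. Let $K_i=\{-1,1\}$ and $u=k_1k_2k_3$. The uniform mixed strategy $f$ always yields $0$.

Suppose that player 1 uses a pure strategy $h$, and that players 2 and 3 both use a character $\chi$ of the group. The expected payoff is
\[\hat h(\chi)=\frac1M\sum_th(t)\chi(t).\]
Hence $d(f,h)\ge\max_\chi|\hat h(\chi)|$. There are $M$ characters, and $\sum_\chi\hat h(\chi)^2=1$ by Parseval's identity. This proves 2).

For 1), the values of $f^\theta$ are random signs. We use the Sudakov minoration for Bernoulli processes.\footnote{See Section 6.4 of Talagrand (2021).} It states that if $v_1,...,v_M$ have mutual Euclidean distances at least $a$, and all their coordinates have absolute value at most $b$, then
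\[\E\max_l\langle\eta,v_l\rangle\ge c_0\min\{a\sqrt{\log M},\ a^2/b\}\]
for an absolute constant $c_0>0$. The vectors $\chi/M$ satisfy the hypothesis with $a=\sqrt{2/M}$ and $b=1/M$. Therefore
\[\E\,d(f,f^\theta)\ge c_0\sqrt{\frac{2\log M}{M}}.\]
Since $\log(eM)\le 3\log M$ for $M\ge 2$, this proves 1). $\blacksquare$

\section*{References}

\begin{description}
\item{[1]} Akbas, E., Sra, S. Boolean Small-Ball Inequalities for Discrepancy Theory. arXiv:2609.20785 (2026).

\item{[2]} Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., Weiss, B. Approximate Purification of Mixed Strategies. Math. Oper. Res. 8, 327-341 (1983).

\item{[3]} Babai, L., Nisan, N., Szegedy, M. Multiparty Protocols, Pseudorandom Generators for Logspace, and Time-Space Trade-offs. J. Comput. Syst. Sci. 45, 204-232 (1992).

\item{[4]} Ball, K., Carlen, E. A., Lieb, E. H. Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms. Invent. Math. 115, 463-482 (1994).

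\item{[5]} Bandeira, A. S., Gopi, S., Jiang, H., Lucca, K., Rothvoss, T. A Geometric Perspective on the Injective Norm of Sums of Random Tensors. arXiv:2411.10633 (2024).

\item{[6]} Barkol, O., Ishai, Y., Weinreb, E. On $d$-Multiplicative Secret Sharing. J. Cryptology 23, 580-593 (2010).

\item{[7]} Boedihardjo, M. T. Injective Norm of Random Tensors with Independent Entries. arXiv:2412.21193 (2024).

\item{[8]} Chor, B., Goldreich, O., Kushilevitz, E., Sudan, M. Private Information Retrieval. J. ACM 45, 965-981 (1998).

\item{[9]} Hosoya, Y., Yu, C. On the Approximate Purification of Mixed Strategies in Games with Infinite Action Sets. arXiv:2103.07736 (2021).

\item{[10]} Ito, M., Saito, A., Nishizeki, T. Secret Sharing Scheme Realizing General Access Structure. Electron. Commun. Japan (Part III) 72(9), 56-64 (1989).

\item{[11]} Kallenberg, O. Foundations of Modern Probability, 2nd ed. Springer, New York (2002).

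\item{[12]} Kechris, A. S. Classical Descriptive Set Theory. Springer, New York (1995).

\item{[13]} Khan, M. A., Zhang, Y. On the Existence of Pure-Strategy Equilibria in Games with Private Information: A Complete Characterization. J. Math. Econ. 50, 197-202 (2014).

\item{[14]} Lee, J. R. Spectral Hypergraph Sparsification via Chaining. arXiv:2209.04539 (2022).

\item{[15]} Milgrom, P. R., Weber, R. J. Distributional Strategies for Games with Incomplete Information. Math. Oper. Res. 10, 619-632 (1985).

\item{[16]} Radner, R., Rosenthal, R. W. Private Information and Pure-Strategy Equilibria. Math. Oper. Res. 7, 401-409 (1982).

\item{[17]} Rudelson, M. Almost Orthogonal Submatrices of an Orthogonal Matrix. Israel J. Math. 111, 143-155 (1999).

\item{[18]} Talagrand, M. Upper and Lower Bounds for Stochastic Processes, 2nd ed. Springer, Cham (2021).

\item{[19]} Towsner, H. $\sigma$-Algebras for Quasirandom Hypergraphs. Random Struct. Algorithms 50, 114-139 (2017).

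\item{[20]} Yoshida, M., Fujiwara, T. On the Impossibility of $d$-Multiplicative Non-perfect Secret Sharing. IEICE Trans. Fundamentals E98-A, 767-770 (2015).
\end{description}

\end{document}
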